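# Optimal Sequential Conformal Calibration with Fresh Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage decisions often require nested events with prescribed probabilities, defined by scores that are refit after every stage. Yang, Liu, Wang and Li (2026) calibrate each stage on a fresh fold and show that the realized coverages form a universal Binomial-thinned Beta chain. Errors accumulate along this chain: with $K$ evenly spaced targets and a large number $N$ of calibration cases, the mean squared coverage error is of order $K/N$. We reduce it to order $(\log K)/N$, with the same folds and the same freedom to refit, and prove that no procedure does better. We first extend the universal law to ranks chosen from the observed survivor counts. Conditional on all counts, the stage coverages are independent Beta variables, and the mean prefix coverage is a Kaplan–Meier product. Steering this product toward its target gives exact marginal coverage and a Greenwood-type variance. A matching finite-sample lower bound holds for arbitrary threshold rules. For total miscoverage $\alpha$, the minimax error is asymptotic to $\alpha(\log K)/N$ when $K\to\infty$ and $N\gg K^2\log K$. At every depth it has order $\log(2\min\{K,N\})/N$.

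## 1 Introduction

Split conformal prediction turns a fitted score into an event of prescribed probability. Some applications need a whole sequence of such events. In a serial inventory system, for instance, the first $k$ stock levels must jointly meet a service target for every $k$. The population relevant to one stage is created by the earlier thresholds, so it is natural to refit its score on the data already used.

Yang et al. (2026) make such refitting valid by opening a new calibration fold at each stage. Their Theorem 2 identifies the joint law of the realized coverages for every data distribution and every predictable score sequence. Under their rule, however, each stage aims at a fixed conditional success rate, and an error made on one fold is inherited by all later prefixes. For evenly spaced targets, the sample size needed for a given small error grows linearly with depth.

Almost all of this loss can be avoided. Fold $k$ is independent of *every* earlier set, so it also measures the errors of stages $1,\ldots,k-1$. The next threshold can then compensate for them. This leads to three results.

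(i) *A conditional universal law.* For any rule that selects ranks from survivor counts, we find the exact law of the stage coverages given all counts (Theorem 1). The Binomial-thinned Beta chain is the case without feedback.

(ii) *Logarithmic accumulation of error.* A feedback rule has exact marginal coverage and abstains only when a fold has no survivors. In its variance, stage $j$ is estimated from all of folds $j,\ldots,k$ instead of fold $j$ alone (Theorem 2).

(iii) *Optimality.* No threshold rule improves on the leading term of the worst-prefix error, even if it knows the learner and uses all the raw data observed so far (Theorem 3). Optimizing over fold sizes gives the minimax rate at every depth, and the sharp constant when $K\to\infty$ and $N\gg K^2\log K$ (Theorem 4).

## 2 Problem Setup

We use the model of Yang et al. (2026). Calibration cases and a test case $Z$ are i.i.d. from an unknown law $P$ on a standard Borel space $\mathcal Z$, independently of a finite training sample from $P$. The targets are $1=a_0>a_1>\cdots>a_K>0$. Put
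$$\beta_k=a_k/a_{k-1},\qquad \varepsilon_k=a_{k-1}-a_k,\qquad \varepsilon=\min_k\varepsilon_k .$$
The $N$ calibration cases form folds of fixed sizes $\mathbf N=(N_1,\ldots,N_K)$, and we write $N_{j:k}=N_j+\cdots+N_k$.

The $\sigma$-field $\mathcal F_0$ contains the training sample and independent algorithmic randomness. We obtain $\mathcal F_k$ from $\mathcal F_{k-1}$ by adding fold $k$ and an independent uniform variable $\xi_k\in[0,1)$. At stage $k$, a *learner* chooses a real-valued score $R_k$ using $\mathcal F_{k-1}$. A *rule* then chooses a threshold $\hat t_k\in[-\infty,\infty]$ using $\mathcal F_k$. Define
$$E_0=\mathcal Z,\qquad E_k=\{z\in E_{k-1}:R_k(z)\le\hat t_k\},\qquad p_k=P(E_k).$$
Thus $p_k$ is the realized prefix coverage, and $\mathbb P(Z\in E_k)=\mathbb Ep_k$. As in their Theorem 2, we assume that $R_k$ has an atomless law under $P(\cdot\mid E_{k-1})$ whenever $p_{k-1}>0$. The stage coverage is $V_k=p_k/p_{k-1}$.

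Marginal validity means $\mathbb Ep_k\ge a_k$ for all $k$. Since only one calibrated policy is deployed, we also want $p_k$ itself to be near $a_k$. The benchmark is
$$\mathcal R(\mathbf N)=\inf_{\text{rule}}\ \sup_{\text{learner},\,P}\ \max_{k\le K}\mathbb E(p_k-a_k)^2 .$$
A rule may be tailored to the learner, but it does not know $P$. The infimum includes rules that are not marginally valid.

## 3 Method

For $0\le j<i$, let $M_{i,j}$ be the number of cases of fold $i$ that lie in $E_j$. In particular, $M_k:=M_{k,k-1}$ counts the *survivors* entering stage $k$.

A *count rule* chooses a rank $r_k\in\{1,\ldots,M_k+1\}$ as a fixed function of the counts through fold $k$, the earlier ranks and $\xi_k$. Its threshold is the $r_k$-th smallest survivor score in fold $k$, or $+\infty$ if $r_k=M_k+1$. The latter outcome is called abstention. Yang et al. use
$$r_k=\lceil(M_k+1)\beta_k\rceil.\tag{1}$$

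To pool the evidence about stage $j$ that is available at stage $k\ge j$, set
$$A_{jk}=r_j+\sum_{i=j+1}^kM_{i,j},\qquad T_{jk}=1+\sum_{i=j}^kM_{i,j-1},\qquad S_k=\prod_{j<k}\frac{A_{jk}}{T_{jk}}.$$
The product $S_k\in(0,1]$ is a Kaplan–Meier-type estimate of $p_{k-1}$, known before $r_k$ is chosen. The *feedback rule* with levels $b_1,\ldots,b_K$ is
$$\rho_k=\max\Big\{1,\ \min\Big\{M_k,\ (M_k+1)\frac{b_k}{S_k}\Big\}\Big\},\qquad r_k=\lfloor\rho_k+\xi_k\rfloor.\tag{2}$$

The levels are defined recursively: $b_k$ is the smallest number in $[0,1]$ for which $\mathbb Ep_k=a_k$. The results below give conditions under which it exists, and show that it depends only on the fold sizes and targets. It can therefore be computed before any data are seen. Remark 1 treats the simpler choice $b_k=a_k$.

## 4 Theory

### 4.1 Coverage

Let $\mathcal C_k$ be generated by the counts and ranks through stage $k$. We read $\mathrm{Beta}(A,0)$ as the point mass at $1$.

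**Theorem 1 (Conditional universal law).** *For every count rule:*

*(i) The joint law of all counts, ranks and coverages is the same for every $P$ and every learner.*

*(ii) Conditional on $\mathcal C_k$, the variables $V_1,\ldots,V_k$ are independent, with*
$$V_j\sim\mathrm{Beta}(A_{jk},\,T_{jk}-A_{jk}).$$

*(iii) Consequently, $\mathbb E[p_{k-1}\mid\mathcal C_k]=S_k$ and $\mathbb E[p_k\mid\mathcal C_k]=S_kr_k/(M_k+1)$.*

The proof is in Appendix A.1. Part (ii) looks like a posterior distribution, but it holds for each fixed $P$ and involves no prior.

The accuracy of the feedback rule is described by
$$g_k=a_k^2\sum_{j=1}^k\frac{\varepsilon_j}{a_j\,(a_{j-1}N_{j:k}+2)},\qquad \sigma^2=\max_kg_k,\qquad \gamma=\frac\sigma\varepsilon.\tag{3}$$
A small $\gamma$ means that the sample can resolve adjacent targets. In Theorems 2 and 3 and their proofs, $c$ and $C$ are positive constants depending only on a positive lower bound for $a_K$. They do not depend on $K$ or the fold sizes.

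**Theorem 2 (Feedback calibration).**

*(i) If $N_k+1\ge\max\{1/\varepsilon_k,1/a_k\}$ for all $k$, the levels $b_k$ exist, and*
$$\mathbb P(Z\in E_k)=a_k,\qquad k=1,\ldots,K.$$
*Moreover, $\hat t_k=+\infty$ if and only if $M_k=0$.*

*(ii) If $\gamma\le c$, the condition in (i) holds, and for every $k$,*
$$\mathbb E(p_k-a_k)^2\le g_k+C\gamma\sigma^2 .$$

*(iii) If $\gamma\sqrt{\log(2K)}\le c$, then $\mathbb E\max_k|p_k-a_k|\le C\sigma\sqrt{\log(2K)}$.*

The proof is in Appendix A.3. For comparison, rule (1) abstains whenever $M_k<a_k/\varepsilon_k$ (Yang et al., Theorem 2(C3)). Its error has the form (3) with $N_j$ in place of $N_{j:k}$.

**Proposition 1 (Error without feedback).** *Fix the targets, and let $N\to\infty$ with $N_j/N\to\lambda_j>0$. Under rule (1),*
$$N\,\mathbb E(p_K-a_K)^2\longrightarrow a_K^2\sum_{j=1}^K\frac{\varepsilon_j}{a_ja_{j-1}\lambda_j}\ \ge\ a_K^2\Big(\sum_{j=1}^K\sqrt{\varepsilon_j}\Big)^2.$$

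The proof is in Appendix A.4. For $a_k=1-\alpha k/K$, the limit is at least $(1-\alpha)^2\alpha K$, however the folds are allocated. With equal folds, (3) gives $N\sigma^2\le\alpha(1+\log K)$.

**Remark 1 (Explicit levels).** With $b_k=a_k$, the inequalities in Theorem 2(ii) and (iii) remain true. When $\gamma\le c$, exact coverage is replaced by $|\mathbb Ep_k-a_k|\le C\gamma\sigma$.

**Remark 2 (Ties).** If scores have atoms, attach $K$ independent uniforms to each case and break ties lexicographically. By the randomized probability integral transform, Theorems 1 and 2 apply to the resulting sets. Ignoring the tie-breakers at test time only enlarges these sets, so marginal validity is preserved.

### 4.2 Data Reuse

The feedback rule never evaluates a new score on an old fold. Yang et al. (Proposition 8(c)) show that doing so cannot help an order-statistic rule whose rank is chosen without inspecting the score. The next theorem covers all rules.

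**Theorem 3 (Lower bound).** *Fix any targets and fold sizes, allowing empty folds. There is a class $\mathcal P$ of laws on $\mathbb R^{\mathbb N}$ with atomless coordinates for which the following statements hold. In each, the learner is deterministic, does not know $P$, and uses a single coordinate as each score. Write*
$$m_k=\sup_{P\in\mathcal P}\mathbb E(p_k-a_k)^2,\qquad m=\max_km_k.$$

*(i) There is a learner for which every rule satisfies*
$$m_k\ge g_k\Big(1-\frac{8\sqrt m}{a_K^2\varepsilon}\Big),\qquad k=1,\ldots,K.$$

*(ii) There is a learner for which even thresholds computed from all $K$ folds satisfy*
$$m_K\ge a_K\,g_K\Big(1-\frac{8\sqrt m}{a_K^2\varepsilon}\Big).$$

*Together with Theorem 2, part (i) gives*
$$(1-C\gamma)\sigma^2\le\mathcal R(\mathbf N)\le(1+C\gamma)\sigma^2\qquad\text{whenever }\gamma\le c.\tag{4}$$

The proof is in Appendix A.5. By part (ii), for given fold sizes, advance access to later folds can improve the leading error of the final prefix by at most the factor $a_K$.

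We can now optimize the fold sizes as well.

**Theorem 4 (The price of refitting).** *Fix $\alpha\in(0,1)$ and let $a_k=1-\alpha k/K$. Let $\mathcal R^*(N,K)$ be the minimum of $\mathcal R(\mathbf N)$ over allocations of $N$ cases.*

*(i) If $K\to\infty$ and $N/(K^2\log K)\to\infty$, then*
$$\mathcal R^*(N,K)=(1+o(1))\,\frac{\alpha\log K}{N}.$$
*The feedback rule with nearly equal folds attains this asymptotic value, with exact marginal coverage.*

*(ii) For all $N\ge N_0(\alpha)$ and all $K\ge1$,*
$$\mathcal R^*(N,K)\asymp\frac{\log(2\min\{K,N\})}{N},$$
*with constants depending only on $\alpha$. A marginally valid rule attains this rate.*

The proof is in Appendix A.6. When $K$ exceeds a constant multiple of $\sqrt{N/\log N}$, the rule in (ii) calibrates a subset of the stages and abstains at the others.

## 5 Inventory Application

In the serial system studied by Yang et al., echelon $k$ has holding cost $h_k$, and the backlog penalty is $\mathsf p$. With $H_k=\sum_{i\ge k}h_i$, the service targets are
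$$a_k=\frac{\mathsf p+H_{k+1}}{\mathsf p+H_1},\qquad\text{so that}\qquad\varepsilon_k=\frac{h_k}{\mathsf p+H_1}.$$
The score is cumulative demand minus a fitted quantile, and $\hat t_k$ shifts that quantile to give a stock level. Rule (2) changes only the rank used for this shift.

Their three-echelon example has targets $(10/11,\,19/22,\,9/11)$. With equal folds, (3) and Proposition 1 show that feedback lowers the limiting variance of the final service level by $43\%$.

Their ten-echelon example has $\varepsilon=1/29$ and $300$ calibration cases, and they report that rule (1) abstains at some stage with probability $0.574$. Ten folds of size $30$ satisfy Theorem 2(i). The feedback rule therefore has exact marginal service levels there, and abstains only if all $30$ cases of a fold fail earlier constraints.

## 6 Related Work

The Beta law for one conformal threshold is classical; see Vovk (2012). Statistically equivalent blocks extend it to several cuts of one sample (Tukey, 1947), including cuts chosen from earlier blocks and boundary observations (Fraser, 1951; Kemperman, 1956). COINS (Li et al., 2026) develops sequential exclusion for conformal prediction, and allows adaptation that treats surviving calibration cases and the test case symmetrically. Sharing one sample gives variance of order $1/N$ for fixed scores. These results do not cover a score fitted arbitrarily to surviving calibration cases. Yang et al. (2026), the closest work, permit such fitting. Theorem 4 identifies its cost in their model.

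The estimate $S_k$ and the variance (3) follow Kaplan and Meier (1958) and Greenwood (1926), with stages playing the role of time. The algebra behind Theorem 1 is the conjugacy of Beta hazards under censoring (Hjort, 1990; Walker and Muliere, 1997). Products of Beta variables also occur in survival confidence intervals (Fay et al., 2013) and multilevel splitting (Cérou et al., 2012). Feedback on the nominal level appears in online conformal inference (Gibbs and Candès, 2021), where the goal is a long-run error frequency.

The lower bound uses the order-statistic-indistinguishable sets of Gravin, Sun and Tang (2023) to imitate the rank-based posterior of Hill (1968). Its learner strengthens the memorizing score of Yang et al. The underlying question belongs to adaptive data analysis (Dwork et al., 2015), and in particular to its version in which the analyst has no private knowledge of $P$ (Elder, 2016).

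## 7 Conclusion

A fresh fold can calibrate its own stage and measure the errors of all earlier stages. Using it for both purposes preserves a universal law and marginal validity, and reduces the dependence on depth from linear to logarithmic. The remaining logarithm is necessary.

Some questions remain. We do not determine the sharp constant when $N=O(K^2\log K)$, or whether the simultaneous bound in Theorem 2(iii) is optimal. The exact levels $b_k$ solve equations involving finite but large sums, and simulating them introduces Monte Carlo error. Our results concern coverage and make no claim about inventory cost.

## A Proofs

We write $\|\cdot\|_\nu$ for the $L^\nu$ norm.

### A.1 Proof of Theorem 1

**Identify one transition.** Given $\mathcal F_{k-1}$, the earlier sets and $R_k$ are fixed, and fold $k$ is an i.i.d. sample. With $x_0=N_k$, its counts satisfy $M_{k,j}=x_j$ for all $j<k$ with probability
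$$\prod_{j=1}^{k-1}\binom{x_{j-1}}{x_j}V_j^{x_j}(1-V_j)^{x_{j-1}-x_j}.\tag{5}$$
Condition further on $\xi_k$ and on which of the earlier sets contain each case. This fixes $r_k$ and leaves the survivors i.i.d. from $P(\cdot\mid E_{k-1})$. By the probability integral transform, $V_k$ is the $r_k$-th order statistic of $M_k$ uniforms, with value $1$ when $r_k=M_k+1$. Its conditional law is therefore
$$\mathrm{Beta}(r_k,\,M_k+1-r_k).\tag{6}$$
In particular, every $p_k$ is positive almost surely, by induction. The transition given by (5), the rank rule and (6) involves neither $P$ nor the scores. This proves (i).

**Multiply the transitions.** Fix a table of counts and ranks through stage $k$ that has positive probability. On this table, the joint measure of $(V_1,\ldots,V_k)$ is the product of the factors (5), the laws (6), and the probabilities of choosing the listed ranks. The last factors do not depend on the values $v_j$ of the $V_j$.

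If $r_j\le M_j$, the factors involving $v_j$ combine to
$$v_j^{A_{jk}-1}(1-v_j)^{T_{jk}-A_{jk}-1}\,dv_j .$$
If $r_j=M_j+1$, then $V_j=1$ and $A_{jk}=T_{jk}$. Normalizing proves (ii), and multiplying the Beta means proves (iii). ∎

### A.2 Two Moment Bounds

For any count rule, put
$$q_j=p_{j-1}-p_j,\qquad w_{jk}=\frac{p_{j-1}}{T_{jk}},\qquad e_k=p_k-\mathbb E[p_k\mid\mathcal C_k].$$

**Lemma 1.** *For every integer $\nu\ge1$,*
$$(N_{j:k}+1)\,\|w_{jk}\|_\nu\le\min\big\{\nu,\ 2+2\nu\,\mathbb P(T_{jk}<\nu)^{1/(2\nu)}\big\}.$$

*Proof.* Write $T=T_{jk}$, $n=N_{j:k}$ and $p=p_{j-1}$. Given $\mathcal F_{j-1}$, we have $T-1\sim\mathrm{Binomial}(n,p)$. Shifting the index in the binomial sum gives
$$\mathbb E\Big[\frac{p^\nu}{T(T+1)\cdots(T+\nu-1)}\,\Big|\,\mathcal F_{j-1}\Big]\le\frac1{(n+1)\cdots(n+\nu)}.$$
The denominator on the left is at most $(\nu T)^\nu$, which gives the first bound. On $\{T\ge\nu\}$ it is at most $(2T)^\nu$. On $\{T<\nu\}$, use Cauchy–Schwarz and the first bound at order $2\nu$. Adding these two contributions gives the second bound. ∎

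**Lemma 2.** *Let*
$$\Gamma_k=\sum_{j\le k}\frac{p_k^2}{p_jp_{j-1}}\,q_jw_{jk}\ \le\ \sum_{j\le k}q_jw_{jk}.$$
*Then $\mathbb Ee_k^2\le\mathbb E\Gamma_k$, and $\|e_k\|_\nu^2\le4\nu\|\Gamma_k\|_{\nu/2}$ for every real $\nu\ge2$.*

*Proof.* Work conditionally on $\mathcal C_k$ and omit the degenerate $V_j$. For a $C^1$ function $f$ of $V_1,\ldots,V_k$, set
$$\Gamma(f)=\sum_j\frac{V_j(1-V_j)}{T_{jk}}(\partial_jf)^2 .$$
Then $\Gamma(e_k)=\Gamma_k$. The Beta law satisfies $\operatorname{Var}V_j=\mathbb E[V_j(1-V_j)]/T_{jk}$. Since $p_k$ is linear in each $V_j$, the Efron–Stein inequality gives the first claim.

For the second, we use the logarithmic Sobolev inequality for the uniform law on the unit sphere $\mathbb S^d$ (Mueller and Weissler, 1982):
$$\operatorname{Ent}(f^2)\le\frac2d\,\mathbb E|\nabla f|^2,\qquad \operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh.$$
For integers $1\le A<T$, the function $V=x_1^2+\cdots+x_{2A}^2$ on $\mathbb S^{2T-1}$ has law $\mathrm{Beta}(A,T-A)$, and $|\nabla V|^2=4V(1-V)$. Tensorization therefore gives $\operatorname{Ent}(f^2)\le8\,\mathbb E\Gamma(f)$.

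Following Aida and Stroock (1994), apply this to $|f|^{\nu/2}$ and use Hölder's inequality:
$$\frac{d}{d\nu}\|f\|_\nu^2=\frac2{\nu^2}\|f\|_\nu^{2-\nu}\operatorname{Ent}(|f|^\nu)\le4\|\Gamma(f)\|_{\nu/2}.$$
Integrating from $2$ with $f=e_k$, and using the first claim, gives the second claim conditionally. Raise it to the power $\nu/2$ and average over $\mathcal C_k$. ∎

### A.3 Proof of Theorem 2

We construct the levels, bound the deficits that the rule cannot correct immediately, and close an induction on moments. Put
$$\zeta_k=\frac{S_k}{M_k+1}=\mathbb E[w_{kk}\mid\mathcal C_k],\qquad \pi_k=\mathbb E[p_k\mid\mathcal C_k]=r_k\zeta_k .$$
By Jensen's inequality and Lemma 1, $\|\zeta_k\|_\nu\le\nu/(N_k+1)$ for integers $\nu\ge1$.

**Construct the levels.** Suppose $\mathbb Ep_{k-1}=a_{k-1}$. Randomized rounding is unbiased, so $\mathbb Ep_k=\mathbb E[\zeta_k\rho_k]$. This is a continuous function of $b_k$, and it is universal by Theorem 1.

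At $b_k=0$ its value is $\mathbb E\zeta_k\le1/(N_k+1)\le a_k$. At $b_k=1$ we have $\rho_k\ge M_k$, so its value is at least
$$\mathbb ES_k-\mathbb E\zeta_k\ge a_{k-1}-\frac1{N_k+1}\ge a_k .$$
A smallest solution therefore exists. Also, (2) gives $r_k\le M_k$ exactly when $M_k\ge1$. This proves (i).

**Fix the scale.** Let $s$ be an integer with $2\le s\le4+\log K$. Put $\tau=\sigma\sqrt s$, $\kappa=\tau/\varepsilon$ and $n_0=\min_kN_k$. From (3),
$$\sum_{j\le k}\frac{\varepsilon_j}{N_{j:k}+1}\le C\sigma^2,\qquad \sum_{j\le k}\frac1{N_{j:k}+1}\le\frac{C\sigma^2}\varepsilon,\qquad \frac s{n_0+1}\le C\kappa\tau.\tag{7}$$
We assume that $\kappa$ is below a sufficiently small constant. Since $\kappa\tau=\kappa^2\varepsilon$, we then have
$$n_0\ge\frac{28s}{a_K\varepsilon}.\tag{8}$$
This implies the condition in (i).

**Locate the levels.** Rule (2) places $r_k$ within distance $1$ of $(M_k+1)\min\{1,b_k/S_k\}$. Hence
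$$|\pi_k-\min\{S_k,b_k\}|\le\zeta_k.\tag{9}$$
Taking expectations gives $b_k\ge a_k-1/(n_0+1)$.

For an upper bound, let $b'=\min\{b_k,a_k+\varepsilon/2\}$. Then
$$(b'-S_k)^+\le(a_{k-1}-S_k-\varepsilon/2)^+\le\frac{(S_k-a_{k-1})^2}{2\varepsilon}.\tag{10}$$
By (9), $b'-\mathbb E(b'-S_k)^+\le a_k+1/(n_0+1)$. Jensen's inequality now gives
$$b'-a_k\le\frac1{n_0+1}+\frac{\|p_{k-1}-a_{k-1}\|_2^2}{2\varepsilon}.$$
If $\|p_{k-1}-a_{k-1}\|_2\le\varepsilon/2$, the right side is below $\varepsilon/2$ by (8). In that case $b'=b_k$, and
$$|b_k-a_k|\le\frac1{n_0+1}+\frac{\|p_{k-1}-a_{k-1}\|_2^2}{2\varepsilon}.\tag{11}$$

**Bound uncorrected deficits.** Set $u_0=0$ and
$$u_k=|e_k|+\zeta_k+|b_k-a_k|.$$
Call stage $i$ *saturated* if $S_i<b_i$. By (9), $p_i-a_i\le u_i$ always, and $a_i-p_i\le u_i$ at every unsaturated stage.

Let $q_i^\circ$ be the mass of the part of $E_{i-1}$ whose score exceeds every survivor score in fold $i$, with $q_i^\circ=0$ if $M_i=0$. At a saturated stage, $r_i=\max\{1,M_i\}$ and so $q_i=q_i^\circ$. Define
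$$Q_k=\max_{0\le d\le k}\sum_{i=k-d+1}^k\Big(q_i^\circ-\frac\varepsilon2\Big),\qquad D_k=\max_{1\le d\le k}\Big(u_{k-d}-\frac{d\varepsilon}2\Big)^+ .$$
As in the analysis of a queue (Lindley, 1952), look back to the last unsaturated stage $l\le k$, taking $l=0$ if there is none. Then
$$a_k-p_k\le u_l+\sum_{i=l+1}^k(q_i^\circ-\varepsilon).$$
Together with the upper bound on $p_k-a_k$, this gives
$$|p_k-a_k|\le u_k+Q_k+D_k.\tag{12}$$

The event $q_i^\circ>x$ requires fold $i$ to miss an $\mathcal F_{i-1}$-measurable set of mass $x$. Its conditional probability is at most $e^{-n_0x}$, so $\mathbb E[e^{n_0q_i^\circ/2}\mid\mathcal F_{i-1}]\le2$. By (8),
$$\mathbb Ee^{n_0Q_k/2}\le\sum_{d\ge0}\big(2e^{-n_0\varepsilon/4}\big)^d\le2,\qquad\text{and hence}\qquad\|Q_k\|_s\le\frac{Cs}{n_0}\le C\kappa\tau.\tag{13}$$
For $D_k$, use $((u-x)^+)^s\le u^{7s/4}x^{-3s/4}$ and sum over $d$. As $\sum_d d^{-3s/4}\le\sum_dd^{-3/2}$, we obtain
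$$\|D_k\|_s\le3U\,(U/\varepsilon)^{3/4},\qquad U=\max_{l<k}\|u_l\|_{7s/4}.\tag{14}$$

**Close the induction.** Write $y_k=\|p_k-a_k\|_s$, so that $y_0=0$. We claim that for a constant $\Lambda$ and all sufficiently small $\kappa$,
$$\|u_k\|_{7s/4}\le\Lambda\tau,\qquad y_k\le2\Lambda\tau\qquad\text{for all }k.\tag{15}$$
The constants $C$ and $C_0$ below do not depend on $\Lambda$. We choose $\Lambda$ first, and then take $\kappa$ small enough that in particular $2\Lambda\tau\le\varepsilon/2$.

Assume (15) before stage $k$, and let $j\le k$. Markov's inequality gives $\mathbb P(p_{j-1}<a_K/2)\le(\varepsilon/a_K)^s$. On the complementary event, the binomial variable $T_{jk}-1$ has conditional mean at least $14s/\varepsilon$, by (8). By the Chernoff bound, $T_{jk}<7s$ then has conditional probability at most $e^{-s/\varepsilon}\le\varepsilon^s$.

Thus $\mathbb P(T_{jk}<7s)\le(C\varepsilon)^s$. Since $\varepsilon\le1/K$ and $s\le4+\log K$, Lemma 1 gives
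$$(N_{j:k}+1)\|w_{jk}\|_{7s}\le2+14s\,(C/K)^{1/14}\le C .$$
We also have $\|q_j\|_s\le2\varepsilon_j$ for $j<k$, and $\|q_k\|_s\le2\varepsilon_k+y_k$. Lemma 2, Hölder's inequality and (7) yield
$$\|e_k\|_{7s/4}^2\le7s\sum_{j\le k}\|q_j\|_s\|w_{jk}\|_{7s}\le C\tau^2(1+y_k/\varepsilon).$$
Combine this with the bound on $\zeta_k$ and with (11)–(14). For some constant $C_0$,
$$\begin{aligned}\|u_k\|_{7s/4}&\le C_0\tau+C_0\kappa y_k+2\Lambda^2\kappa\tau,\\ y_k&\le\|u_k\|_{7s/4}+C_0\kappa\tau+3\Lambda\tau(\Lambda\kappa)^{3/4}.\end{aligned}$$
Take $\Lambda=C_0+2$. For small $\kappa$, these inequalities imply $y_k\le\Lambda\tau+C_0\kappa y_k$, so $y_k\le2\Lambda\tau$. The first inequality then gives $\|u_k\|_{7s/4}\le\Lambda\tau$. This proves (15).

For (iii), take $s=2+\lceil\log K\rceil$ and use $\mathbb E\max_k|p_k-a_k|\le K^{1/s}\max_ky_k$.

**Extract the leading term.** For (ii), take $s=4$. Then $\|u_l\|_4\le C\sigma$ and $\|p_l-a_l\|_2\le C\sigma$ for all $l$. Hence
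$$\mathbb ED_k^2\le\sum_{d=1}^k\frac{\mathbb Eu_{k-d}^4}{(d\varepsilon/2)^2}\le C\gamma^2\sigma^2 .$$
By (7), (11) and (13), each of $\|\zeta_k\|_2$, $|b_k-a_k|$ and $\|Q_k\|_2$ is at most $C\gamma\sigma$. Thus (12) gives
$$\|p_k-a_k\|_2\le\|e_k\|_2+C\gamma\sigma.\tag{16}$$

For $i\le k$ we have $p_k/p_i\le1$, and therefore
$$\Big|\frac{p_k}{p_i}-\frac{a_k}{a_i}\Big|\le\frac{|p_k-a_k|+|p_i-a_i|}{a_K}.$$
It follows that $p_k^2q_j/(p_jp_{j-1})$ is within $C\sigma$ of $a_k^2\varepsilon_j/(a_ja_{j-1})$ in $L^2$. Lemma 2 and the cases $\nu=1,2$ of Lemma 1 give
$$\mathbb Ee_k^2\le\sum_{j\le k}\frac1{N_{j:k}+1}\Big(\frac{a_k^2\varepsilon_j}{a_ja_{j-1}}+C\sigma\Big)\le\Big(1+\frac C{n_0+1}\Big)g_k+\frac{C\sigma^3}\varepsilon\le g_k+C\gamma\sigma^2 .$$
With (16), this proves (ii).

Finally, the proofs of (ii) and (iii) used the definition of $b_k$ only through (11), which is trivial for $b_k=a_k$. For that choice, (9) and (10) give $|\mathbb Ep_k-a_k|\le C\gamma\sigma$. This proves Remark 1. ∎

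### A.4 Proof of Proposition 1

Put $\mu_j=r_j/(M_j+1)$. Telescoping gives
$$p_K-a_K=\sum_j\frac{a_K}{a_j}\big[p_{j-1}(V_j-\mu_j)+p_{j-1}(\mu_j-\beta_j)\big].$$
The second term in brackets lies in $[0,w_{jj}]$, so it is $O(1/N)$ in $L^2$ by Lemma 1. By (6), the first terms are martingale differences with second moments
$$\mathbb E\Big[\frac{p_{j-1}^2\mu_j(1-\mu_j)}{M_j+2}\Big]\le\frac1{N_j+1}.$$
The same decomposition at earlier stages shows that $p_{j-1}\to a_{j-1}$ in probability, and hence $M_j/N_j\to a_{j-1}$. So $N_j$ times the integrand tends to $a_{j-1}\beta_j(1-\beta_j)$ in probability. It is bounded in $L^2$ by Lemma 1, so its expectation converges too. Summing gives the limit. The inequality follows from Cauchy–Schwarz and $\sum_j\lambda_j=1$. ∎

### A.5 Proof of Theorem 3

We first construct a prior under which no threshold has a more predictable coverage than an order statistic. We then construct a learner for which the old folds say nothing about the new score.

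We use Lemma 2.4 of Gravin, Sun and Tang (2023, arXiv version). For every $L$ and $\eta>0$, there is a random strictly increasing map $\chi:\{1,\ldots,L\}\to\{1,2,\ldots\}$, with finitely many possible values, such that
$$d_{\rm TV}\big(\chi(I),\chi(I')\big)\le\eta\qquad\text{for all index sets with }|I|=|I'|.\tag{17}$$

**Lemma 3.** *For every $N$ and $\delta>0$, there is a finitely supported prior on cdfs $F$ on $[1,\infty)$, each with density at most $1$, with the following property. If $\mathbf Y$ is a sample of size $n\le N$ from $F$ and $\hat F(t)=\mathbb E[F(t)\mid\mathbf Y]$, then*
$$\mathbb E\sup_t\Big\{\frac{\hat F(t)(1-\hat F(t))}{n+2}-\operatorname{Var}(F(t)\mid\mathbf Y)\Big\}\le\delta .$$

*Proof.* Take $\eta=1/L$, and let $F$ be uniform on $\bigcup_{i\le L}[\chi(i),\chi(i)+1]$. Put
$$\psi(x,h)=\frac{x(1-x)}{n+1}-(x-h)^2.$$
The expression in braces equals $\frac{n+1}{n+2}\,\mathbb E[\psi(F(t),\hat F(t))\mid\mathbf Y]$. It is continuous in $t$, so a near-maximizer can be chosen measurably. It therefore suffices to prove
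$$\mathbb E\psi(F(t),h)\le o(1)\qquad(L\to\infty),\tag{18}$$
uniformly over real-valued functions $t$ and $[0,1]$-valued functions $h$ of the sorted sample.

**Reduce the threshold to a rank.** Let $U_{(1)}<\cdots<U_{(n)}$ be uniform order statistics independent of $\chi$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Represent the unordered sample by the values $\chi(\lceil LU_{(i)}\rceil)+W_i$, where the $W_i$ are further independent uniforms.

With probability $1-o(1)$, the sampled indices are distinct and leave $n+1$ gaps in $\{1,\ldots,L\}$, each nonempty. Condition on such a value of $U$. Let $J$ count the gaps whose first index $i$ satisfies $\chi(i)\le t$, and define $J'$ in the same way using last indices. Then $J'\le J$.

The pair $(J,h)$ is a function of the $W_i$ and of the image under $\chi$ of $2n+1$ indices, which alternate between gap representatives and sampled indices. This function does not depend on $U$. The same function gives $(J',h)$ when last indices are used as representatives. Thus (17) has two consequences.

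First, $\mathbb P(J\ne J'\mid U)\le\mathbb E[J-J'\mid U]\le(n+1)\eta$. When $J=J'$, the threshold splits no gap, so $|F(t)-U_{(J)}|\le2/L$.

Second, the conditional law of $(J,h)$ is within $\eta$ in total variation of a law $\omega$ that does not depend on $U$.

**Use the Beta variance.** Since $\psi$ is bounded and Lipschitz,
$$\mathbb E\psi(F(t),h)\le\int\mathbb E\psi(U_{(r)},h)\,\omega(dr,dh)+o(1).$$
For fixed $r$ and $h$,
$$\mathbb E(U_{(r)}-h)^2\ge\operatorname{Var}U_{(r)}=\frac{\mathbb E[U_{(r)}(1-U_{(r)})]}{n+1}.$$
The integrand is therefore nonpositive, which proves (18). ∎

**Construct the laws.** Index the coordinates of a case $z$ by the countably many words
$$v=(l_1,\theta_1,\ldots,l_{j-1},\theta_{j-1},l_j),\qquad j\le K,\quad l_i\in\mathbb N,\quad\theta_i\in\mathbb Q\cup\{\pm\infty\}.$$
Write $v_i=(l_1,\theta_1,\ldots,l_i)$ for the prefixes. Call $v$ *open* for $z$ if $z_{v_i}\le\theta_i$ for all $i<j$.

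Let $\delta=1/H$ for an integer $H\ge2$, and let $G_0$ be the uniform cdf on $(-H,-H+1)$. Draw cdfs $F_v$ independently from the prior of Lemma 3, and put
$$G_v=(1-\delta)F_v+\delta G_0.$$
Generate the coordinates in order of word length, independently given those of shorter words. Let $z_v\sim G_v$ if $v$ is open, and $z_v\sim G_0$ otherwise.

The class $\mathcal P$ consists of all laws obtained in this way, over all $H$ and all $(F_v)$. Below, expectations include the prior, and $o(1)$ refers to $H\to\infty$ with the folds and targets fixed. In particular, $\mathbb E(p_j-a_j)^2\le m_j$.

**Construct the learner.** At stage $j$, the learner extends its previous word $v_{j-1}$ by two entries, or by the single entry $l_1$ when $j=1$.

The entry $\theta_{j-1}$ is $\hat t_{j-1}$ rounded up to a multiple of $\delta$, with infinite values unchanged. The learner can read $H$, and hence $\delta$, from the negative coordinates of any observed case. If no case has yet been observed, $\delta$ is unavailable. To cover this situation too, for $j>1$ the learner then takes
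$$\theta_{j-1}=\lceil\hat t_{j-1}\rceil.$$
We take $L\ge H$ in Lemma 3, as we may. Then $G_v$ has density at most $\delta$, so in both situations
$$0\le G_{v_{j-1}}(\theta_{j-1})-G_{v_{j-1}}(\hat t_{j-1})\le\delta.\tag{19}$$

The entry $l_j$ is the least integer for which coordinate $v_j$ is negative on every training case and every case in folds before $j$. It exists almost surely, because there are infinitely many independent trials, each with the same positive chance of success. The score is $R_j(z)=z_{v_j}$.

The word $v_j$ is open throughout $E_{j-1}$. Consequently
$$p_k=\prod_{j\le k}G_{v_j}(\hat t_j),\qquad\Big|p_k-\prod_{j\le k}F_{v_j}(\hat t_j)\Big|\le K\delta.\tag{20}$$
By (19), a new case has $v_j$ open with probability at most $p_{j-1}+K\delta$.

**Identify the posterior.** Fix $k$. Given the coordinates of shorter words, the likelihood of the observations at $v$ involves only $F_v$, and only through their positive values. Hence the $F_v$ are independent given $\mathcal F_k$, and each is updated by the positive observations at its own coordinate.

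At $v_j$, all positive observations come from folds $j,\ldots,k$. Call their number $n_j$. Then
$$n_j\le N_{j:k},\qquad\mathbb En_j\le N_{j:k}(a_{j-1}+\sqrt m)+o(1).\tag{21}$$
Given $\mathcal F_{j-1}$ and $n_j$, the cdf $F_{v_j}$ still has its prior law, and these observations are an i.i.d. sample from it. Lemma 3 thus applies. Because it takes a supremum over $t$, it covers the random threshold $\hat t_j$.

Put
$$\mu_j=\mathbb E[F_{v_j}(\hat t_j)\mid\mathcal F_k],\qquad\hat p_j=\prod_{i\le j}\mu_i,\qquad\hat q_j=\hat p_{j-1}-\hat p_j .$$
The variance of a product of independent variables, with means $\mu_j$ and variances $\varsigma_j^2$, is at least $\sum_j\varsigma_j^2\prod_{i\ne j}\mu_i^2$. Lemma 3 and (20) therefore give
$$m_k\ge\sum_{j\le k}\mathbb E\Big[\frac{\hat p_k^2\,\hat q_j}{\hat p_j(n_j+2)}\Big]-o(1),\tag{22}$$
where a term is zero if $\hat p_j=0$.

**Replace the estimates by their targets.** Jensen's inequality and (20) give $\mathbb E|\hat p_j-a_j|\le\sqrt m+o(1)$. Let $q=\hat p_i-\hat p_j$ and $\Delta=a_i-a_j$, for some $i<j\le k$. Since $\sqrt q\ge\min\{q,\Delta\}/\sqrt\Delta$,
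$$\mathbb E[\hat p_k\sqrt q]\ge\frac{\Delta\,\mathbb E\hat p_k-\mathbb E|q-\Delta|}{\sqrt\Delta}\ge\sqrt\Delta\Big(a_k-\frac{3\sqrt m}\Delta\Big)-o(1).\tag{23}$$
By (21),
$$\mathbb E[\hat p_j(n_j+2)]\le a_j(a_{j-1}N_{j:k}+2)+2\sqrt m\,(N_{j:k}+2)+o(1).\tag{24}$$
By Cauchy–Schwarz, the $j$-th term of (22) times the left side of (24) is at least $(\mathbb E[\hat p_k\sqrt{\hat q_j}])^2$. Set $x=\sqrt m/\varepsilon$, apply (23) with $i=j-1$, and let $H\to\infty$:
$$m_k\ge g_k\,\frac{\big((1-3x/a_K)^+\big)^2}{1+2x/a_K^2}\ge g_k\Big(1-\frac{8x}{a_K^2}\Big).$$
This proves (i). A rule with $m\le\sigma^2$ has $x\le\gamma$, which gives the lower bound in (4). The upper bound is Theorem 2(ii).

**Allow access to later folds.** For (ii), let the learner always choose $\theta_j=+\infty$. Its scores then do not depend on the thresholds, and all selected words are open. Conditioning on $\mathcal F_K$ gives (22) and (23) for $k=K$ as before. In place of (24), use
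$$\mathbb E[\hat p_j(n_j+2)]\le(a_j+\sqrt m)(N_{j:K}+2)+o(1).$$
This is at most $1/a_K$ times the right side of (24), which proves (ii). ∎

### A.6 Proof of Theorem 4

Constants in this proof depend only on $\alpha$.

**Average over windows.** Let $n_1,\ldots,n_B\ge0$ sum to $N$, and let $h>0$. The sums over all windows of length $d$ total at most $dN$. Averaging over the endpoint $l$ and applying Cauchy–Schwarz for each $d$ gives, for $1\le\bar d\le B$,
$$\max_{l\le B}\sum_{d=1}^{\min\{l,\bar d\}}\frac1{n_{l-d+1:l}+h}\ \ge\ \frac1B\sum_{d=1}^{\bar d}\frac{(B-d+1)^2}{dN+hB}.\tag{25}$$

**Part (i).** If all folds have size at least $\lfloor N/K\rfloor$, then
$$\sigma^2\le\frac{\alpha(1+\log K)}{K\lfloor N/K\rfloor},$$
and $\gamma\to0$. Theorem 2 gives the upper bound and exact coverage.

For an arbitrary allocation, keep only the terms of (3) with $k-j+1\le\bar d:=\lfloor K/\log K\rfloor$. Uniformly over these terms, $a_k^2/(a_ja_{j-1})=1-o(1)$. Inequality (25) with $B=K$ and $h=2/a_K$ gives
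$$\sigma^2\ge(1-o(1))\frac{\alpha\log K}N .$$
If a rule has $m\le\alpha(\log K)/N$ in Theorem 3(i), then $\sqrt m/\varepsilon\to0$, and so $m\ge(1-o(1))\sigma^2$. This proves the lower bound.

**Part (ii): upper bound.** For a small constant $c_1$, let
$$B=\min\big\{K,\lfloor c_1\sqrt{N/\log N}\rfloor\big\},\qquad k_i=\lfloor iK/B\rfloor,\quad 0\le i\le B.$$
For $N\ge N_0(\alpha)$, we have $\log(2B)\asymp\log(2\min\{K,N\})$. Each decrement $a_{k_{i-1}}-a_{k_i}$ lies in $[\alpha/(2B),\,2\alpha/B]$.

Divide the cases nearly equally among stages $k_1,\ldots,k_B$, run the feedback rule on these stages, and use $+\infty$ elsewhere. The reduced problem has $\sigma^2\le C\log(2B)/N$ and $\gamma\le Cc_1$, so Theorem 2 applies.

A skipped stage inherits the preceding coverage. It is therefore marginally valid, and has an additional squared bias of at most $(2\alpha/B)^2$. Stages are skipped only when $B<K$, and then $B^{-2}\le C\log(2B)/N$.

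**Part (ii): lower bound.** Take any allocation and rule, and define $m$ as in Theorem 3(i). If $\sqrt m>a_K\alpha/(12B)$, we are done, because $B^{-2}\ge c\log(2B)/N$.

Otherwise, let $N'_i$ be the total size of folds $k_{i-1}+1,\ldots,k_i$. Apply (22) at $k=k_l$ and group its terms into these blocks. For $j$ in block $i$, we have $\hat p_j(n_j+2)\le N'_{i:l}+2$, and the $\hat q_j$ in that block sum to $\hat p_{k_{i-1}}-\hat p_{k_i}$. Inequality (23) and Jensen's inequality give
$$m\ge\frac{\alpha a_K^2}{8B}\sum_{i\le l}\frac1{N'_{i:l}+2}\qquad\text{for every }l\le B.$$
Finally, (25) with $h=2$ and $\bar d=\lceil B/2\rceil$ yields $m\ge c\log(2B)/N$. ∎
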